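# The Price of Adaptivity Is Conserved: Regret versus Wald Inference in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** On adaptively collected data, the Wald interval for a linear functional may have to be widened by a factor of order $\sqrt{d\log T}$. A recent line of work seeks to remove this *price of adaptivity* through the design of the bandit algorithm. We determine, up to constants, how much of it can be removed.

Consider linear contextual bandits with Gaussian noise, a fixed number of actions, growing dimension, and contexts that may depend on past actions. Let $R_0=\sqrt{dT\log T}$ be the minimax regret rate. Among algorithms with regret at most $R$, the smallest factor $\mathsf P$ by which the least-squares Wald interval must be widened satisfies
$$\mathsf P^2-1\asymp d\log T\cdot (R_0/R)^2,\qquad R_0\lesssim R\le T^{1-\delta}/\sqrt d .$$
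Thus every minimax-rate algorithm pays the full price in width, and valid Wald intervals require paying the same factor $\sqrt{d\log T}$ in regret. A Berry–Esseen error of $\epsilon$ costs regret of order exactly $d\sqrt T\log T/\epsilon$. If the interval may be centered at an arbitrary estimator, the law becomes $\mathsf P^2-1\asymp (R_0/R)^2$, and data fission attains it. With $d$ in place of $d\log T$, both lower bounds already hold for a treatment effect under i.i.d. contexts.

## 1 Introduction

A contextual bandit algorithm uses past outcomes to choose its next action. The resulting design is correlated with the noise, and confidence intervals derived for fixed designs can fail. We study this in the linear model
$$\ell_t=\langle x_t,\beta\rangle+\varepsilon_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^d$ is the feature of the action played and $\ell_t$ is its loss. The aim is to keep regret small and then report an interval for $u^\top\beta$.

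### 1.1 Price of Adaptivity

Let $S_T=\sum_t x_tx_t^\top$, let $\widehat\beta$ be the ordinary least-squares (OLS) estimator, and let $z$ be the $1-\alpha/2$ normal quantile. For unit noise variance, the Wald interval is
$$u^\top\widehat\beta\pm z\,\mathrm{se}(u),\qquad \mathrm{se}(u):=\sqrt{u^\top S_T^{-1}u}.$$
The intervals of Abbasi-Yadkori et al. (2011) are valid under any sampling rule, but they are wider by a factor of order $\sqrt{d\log T}$. Khamaru et al. (2021) and Lattimore (2023) construct sampling rules for which this factor is needed. Those rules are built to defeat inference. They do not show that a learner who wants both low regret and valid intervals must pay anything.

### 1.2 Restoring Wald's Interval by Design

In fixed dimension, the Wald interval is asymptotically valid when $S_T$ concentrates around a deterministic matrix. This is the stability condition of Lai and Wei (1982). Praharaj and Khamaru (2025) enforce it with a regularized EXP4 algorithm. They assume i.i.d. contexts and a fixed set of experts with nonsingular feature covariances. They obtain regret of order $\gamma\sqrt T\log T$ against the best expert, with Berry–Esseen error of order $\gamma^{-1/6}$. They leave open which trade-offs are possible when the dimension grows or the contexts are adaptive.

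Stability is one route to valid intervals among several, so we ask the underlying question directly: *over all algorithms with regret at most $R$, how small can the price of adaptivity be?*

### 1.3 Contributions

Theorem 1 answers this question for least squares. Over the whole range from the full price down to a constant price, the optimal trade-off is
$$\frac{\text{valid width}}{\text{Wald width}}\times\frac{\text{regret}}{\text{minimax regret}}\ \asymp\ \sqrt{d\log T}. \tag{1}$$
The bounds match with no logarithmic gap. Corollary 1 gives the optimal Berry–Esseen error at each regret level. Theorem 2 answers the question for arbitrary estimators, including those that know the algorithm and its random seed. Theorem 3 shows that the dependence on $d$ persists for a conditional average treatment effect under a known i.i.d. context distribution.

The lower bounds are the main contribution. They hold for every algorithm, stable or not. The matching upper bounds combine known devices and require no eigenvalue condition for the regret guarantee.

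### 1.4 Related Work

For linear models, stability has also been studied for LinUCB by Fan et al. (2025) and, in a directional form, by Shen et al. (2026). For multi-armed bandits, Chen and Lu (2026) and Wang et al. (2026) establish a trade-off between regret and the variability of pull counts. Halder et al. (2026) show that stability is incompatible with $O(\sqrt T)$ regret. These lower bounds concern a sufficient condition for inference, and they do not grow with the dimension. Ours concern coverage itself.

Simchi-Levi and Wang (2023) and Ma et al. (2026) trade regret against absolute precision. Their trade-off arises because costly actions are sampled rarely, which makes $S_T$ small. We measure width relative to $\mathrm{se}(u)$, which removes that effect and isolates the cost of adaptivity.

Several ingredients come from earlier work:

- Adding noise before a selection step is due to Tian and Taylor (2018). The Gaussian splitting we use appears in Rasines and Young (2023) and, as *data fission*, in Leiner et al. (2025). Neel and Roth (2018) reduce the bias of bandit data through differential privacy.
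- Our sampling rule is the inverse-gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020).
- Integration by parts against a prior was used for sequential designs by Woodroofe and Coad (1997). It also underlies fingerprinting lower bounds in privacy (Dwork et al., 2015). In our least-squares lower bound, the OLS error plays the role of the fingerprinting statistic.
- Contexts that expose a parameter at $\log T$ successive scales are used for regret lower bounds by Li et al. (2019).

The new steps are a construction that makes the biases from all scales accumulate in one coefficient, and a posterior curvature argument that applies to every estimator.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\succeq$ for the Loewner order. The variable $N$ is standard normal, $\Phi$ is its distribution function, and $\mathrm d_{\mathrm K}$ is the Kolmogorov distance. Throughout,
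$$D:=d\log T,\qquad R_0:=\sqrt{DT}.$$
We fix a level $\alpha\in(0,1)$, an exponent $\delta\in(0,1/2)$ and the number of actions $A\ge2$. Constants, including those in $\lesssim$, $\asymp$ and the word "large", depend only on these three quantities unless stated otherwise.

## 2 Problem Setup

In round $t$ the learner sees features $\phi_t(a)\in\mathbb R^d$ for $a\in[A]$. It chooses $a_t$ and observes $\ell_t=\langle x_t,\beta\rangle+\varepsilon_t$, where $x_t=\phi_t(a_t)$. An *instance* consists of $\beta$ and a rule generating the features, subject to the following conditions.

**Assumption 1.**

- **(A1)** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$.
- **(A2)** $\|\beta\|\le1$ and $\|\phi_t(a)\|\le1$.
- **(A3)** The features $\phi_t(\cdot)$ are a function of $a_1,\dots,a_{t-1}$ and of randomness independent of the noise and of the learner's randomization.

Condition (A3) covers i.i.d. contexts, arbitrary fixed sequences, and contexts that react to the learner's actions. It excludes contexts that read the losses directly. An environment with that power could give all actions the same feature and run any adaptive design by itself, whatever the learner does.

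### 2.1 Regret

The regret of an algorithm is the supremum over instances of
$$\mathbb E\sum_{t=1}^T\Big(\langle x_t,\beta\rangle-\min_a\langle\phi_t(a),\beta\rangle\Big).$$
Its minimax order is $R_0$ (Li et al., 2019; Foster and Rakhlin, 2020). We use this fact only for interpretation.

### 2.2 The price at a given regret

Let $\widehat\psi_u$ be an estimator of $u^\top\beta$. It may depend on the data, the algorithm and all internal randomness. A multiplier $p>0$ is *valid* for an algorithm and estimator if, for every instance and every $u\neq0$,
$$\mathbb P\Big(S_T\succeq I\ \text{ and }\ |\widehat\psi_u-u^\top\beta|>p\,z\,\mathrm{se}(u)\Big)\le\alpha. \tag{2}$$
Nothing is required on nearly singular designs, which only strengthens the lower bounds.

**Definition 1.** $\mathsf P_{\rm OLS}(R)$ is the infimum of valid multipliers over all algorithms with regret at most $R$, when $\widehat\psi_u=u^\top\widehat\beta$. The quantity $\mathsf P_{\rm any}(R)$ is the infimum over all such algorithms and all estimators.

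We write $Z(u):=u^\top(\widehat\beta-\beta)/\mathrm{se}(u)$ for the Wald statistic.

## 3 A Masked Inverse-Gap-Weighting Algorithm

The algorithm records the true losses but bases its decisions on a noisier copy.

> **Algorithm 1.** *Input:* $s\ge2$. Set $\gamma=\sqrt{AT/(2s^2D)}$, $V_0=I$ and $\widetilde\beta_0=0$. For $t=1,\dots,T$:
>
> 1. Compute $\widehat m(a)=\langle\phi_t(a),\widetilde\beta_{t-1}\rangle$ and a minimizer $\widehat a$.
> 2. Play each $a\ne\widehat a$ with probability $1/\big(A+\gamma(\widehat m(a)-\widehat m(\widehat a))\big)$, and play $\widehat a$ otherwise.
> 3. Record $\ell_t$. Draw an independent $\xi_t\sim\mathcal N(0,1)$ and set $\widetilde\ell_t=\ell_t+\sqrt{s^2-1}\,\xi_t$.
> 4. Set $V_t=V_{t-1}+x_tx_t^\top$ and $\widetilde\beta_t=V_t^{-1}\sum_{i\le t}x_i\widetilde\ell_i$.

## 4 Main Results

Theorems 1 and 2 and Corollary 1 hold for $d\ge3$, large $T$ and
$$C_0R_0\le R\le T^{1-\delta}/\sqrt d, \tag{3}$$
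where $C_0$ is a large constant. Some upper limit on $R$ is needed, because uniformly random play has regret at most $2T$ and exact Wald intervals.

### 4.1 The conservation law for least squares

**Theorem 1.** *Under (3),*
$$\mathsf P_{\rm OLS}(R)^2-1\ \asymp\ d\log T\cdot\Big(\frac{R_0}{R}\Big)^2 .$$

For $R\lesssim D\sqrt T$ this is (1). In particular, the worst-case factor $\sqrt{d\log T}$ is needed under *every* minimax-rate algorithm. The price tends to one if and only if $R\gg d\sqrt T\log T$.

**Corollary 1.** *Define the Berry–Esseen error of an algorithm as the supremum of $\mathrm d_{\mathrm K}(Z(u),N)$ over $u\neq 0$ and over instances with $S_T\succeq I$ almost surely. Under (3), its infimum over algorithms with regret at most $R$ is of order*
$$\min\{1,\ d\sqrt T\log T/R\}.$$

For fixed $d$ and regret $\gamma\sqrt T\log T$, the optimal error is therefore of order $1/\gamma$. Appendix B extends the upper bound to bounded i.i.d. noise.

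The mechanism behind the lower bound is as follows. Consider a repeated comparison of two actions with an unknown gap. By Stein's identity, the covariance between the allocation and the accumulated noise is the derivative of the mean allocation with respect to the gap. Regret $R$ forces the allocation to switch over a range of gaps of order $R/T$, so this covariance is of order at least $T/R$. The model has room for about $D$ such comparisons. Their covariances can be made to add in a single coefficient whose noise has size $\sqrt T$. The result is a bias of $D\sqrt T/R$ standard errors.

### 4.2 Arbitrary estimators

**Theorem 2.** *Under (3),*
$$\mathsf P_{\rm any}(R)^2-1\ \asymp\ \Big(\frac{R_0}{R}\Big)^2 .$$

No combination of algorithm and estimator attains both minimax-rate regret and asymptotically the Wald width. Together, the two theorems also measure the cost of relying on the algorithm alone. To reach a given width, an analyst who keeps the OLS center needs $\sqrt{d\log T}$ times the regret of an analyst who may move it.

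### 4.3 Conditional average treatment effects under i.i.d. contexts

Let $\beta=(\psi,\theta)\in\mathbb R\times\mathbb R^{d-1}$. A unit with covariate $y$ has feature $0$ under control and feature $-\frac12(1,y)$ under treatment. Units are i.i.d. Each draws $j$ uniformly from $[d-1]$, and then:

- with probability $1/2$, it has $y=\pm e_j$ with a uniform sign and is treated whatever the learner does;
- otherwise it has $y=e_j$, and the learner decides.

The target $\psi$ is twice the conditional average treatment effect at $y=0$. Define $\mathsf P^{\rm iid}_{\rm OLS}$ and $\mathsf P^{\rm iid}_{\rm any}$ as in Definition 1, but require the regret bound and (2) only for this known context distribution and only for $u=e_1$.

**Theorem 3.** *For large $d$ and $T$, and $C_0\sqrt{dT}\le R\le T^{1-\delta}/\sqrt d$,*
$$\mathsf P^{\rm iid}_{\rm OLS}(R)^2-1\gtrsim \frac{d^2T}{R^2},\qquad \mathsf P^{\rm iid}_{\rm any}(R)^2-1\gtrsim \frac{dT}{R^2}.$$

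In the range (3), Theorems 1 and 2 show that both bounds are tight up to logarithmic factors.

This model is also an expert problem of the kind studied by Praharaj and Khamaru (2025), with Gaussian noise. Take as experts the deterministic policies and the uniform policy, so that there are $K=2^{d-1}+1$. Each has feature covariance at least $I/(8d)$, and the best expert is an optimal policy. Wald intervals that are valid uniformly in the dimension therefore require regret $\gtrsim\sqrt T\log K$, whereas the EXP4 rate is $\sqrt{T\log K}$.

## 5 Proof of Theorems

Lemmas 1, 2, 4 and 5 are elementary and are proved in Appendix A.

### 5.1 Upper bounds

**Lemma 1.** *Let each $\nu_t$ be centered, have variance at most $\varsigma^2$, and be independent of the past and of $x_t$. Put $y_t=y_0+\sum_{i\le t}x_i\nu_i$ with $y_0$ fixed. Then*
$$\mathbb E\,y_T^\top V_T^{-1}y_T+\tfrac12\sum_t\mathbb E\,(x_t^\top V_{t-1}^{-1}y_{t-1})^2\le\|y_0\|^2+\varsigma^2D .$$

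**Lemma 2.** *If $a$ is drawn as in step 2 of Algorithm 1, then for every $m:[A]\to\mathbb R$,*
$$\mathbb E\,m(a)-\min m\le 2A/\gamma+\gamma\,\mathbb E\,(\widehat m(a)-m(a))^2 .$$

**Part (a): regret.** Let $\widetilde\varepsilon_t=\varepsilon_t+\sqrt{s^2-1}\,\xi_t$, which has variance $s^2$. Apply Lemma 1 with $\nu_t=\widetilde\varepsilon_t$ and $y_0=-\beta$, so that $V_t^{-1}y_t=\widetilde\beta_t-\beta$. This gives $\sum_t\mathbb E\langle x_t,\widetilde\beta_{t-1}-\beta\rangle^2\le4s^2D$. By Lemma 2, the regret is at most
$$2AT/\gamma+4\gamma s^2D\le6s\sqrt A\,R_0 .$$
We take $s=R/(6\sqrt A R_0)$, which is at least $2$ by (3).

**Part (b): least squares.** Let $\mathcal G$ be generated by all the $\widetilde\varepsilon_t$, the environment's randomness and the randomization in step 2. By (A3) and induction on $t$, the design is $\mathcal G$-measurable.

Write $\varepsilon_t=\widetilde\varepsilon_t/s^2+\varepsilon_t'$. The $\varepsilon'_t$ are i.i.d. $\mathcal N(0,1-s^{-2})$ and independent of $\mathcal G$. Hence, on $\{S_T\succeq I\}$,
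$$Z(u)\mid\mathcal G\ \sim\ \mathcal N(b,\,1-s^{-2}),\qquad b=\frac{u^\top S_T^{-1}\sum_tx_t\widetilde\varepsilon_t}{s^2\,\mathrm{se}(u)} .$$
Set $b=0$ off this event. On the event we have $S_T^{-1}\preceq2V_T^{-1}$. Cauchy–Schwarz and Lemma 1 with $y_0=0$ give
$$\mathbb E b^2\le\nu:=2D/s^2 .$$
The Berry–Esseen error is thus $\lesssim\mathbb E|b|+s^{-2}\lesssim D\sqrt T/R$, which is the upper bound in Corollary 1.

For any $y>0$, the function $b\mapsto\mathbb P(|b+\sqrt{1-s^{-2}}N|>y)$ is even and has second derivative at most $1$. The left side of (2) is therefore at most $\mathbb P(|N|>pz)+\nu/2$.

If $\nu\le\alpha$, choose $p$ with $\mathbb P(|N|>pz)=\alpha-\nu/2$. If $\nu>\alpha$, choose $p^2z^2=(1+\nu)/\alpha$ and use Chebyshev's inequality. In both cases $p$ is valid and $p^2-1\lesssim\nu$. This is the upper bound in Theorem 1.

**Part (c): data fission.** Run least squares on the responses $\ell_t-\xi_t/\sqrt{s^2-1}$. Their noise is Gaussian with variance $1+1/(s^2-1)$. It is uncorrelated with $\widetilde\varepsilon_t$, and hence independent of $\mathcal G$. So $p^2=1+1/(s^2-1)$ is valid, which is the upper bound in Theorem 2. ∎

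### 5.2 Lower bounds

We draw the gaps between actions from one of two densities $f=e^g$.

- $f_1$ is the standard normal density.
- $f_2$ is a fixed smooth positive density, proportional to $e^{-y}+e^{-2y}$ on $[0,\infty)$ and to $e^{y}$ on $(-\infty,-1]$.

For $f_2$ we have $g''>0$ on $[0,\infty)$, and $|g''|,|g'''|\le C_g$ everywhere for some $C_g\ge1$.

The target is $\psi=\beta_1$. Write
$$\mathrm{se}=\mathrm{se}(e_1),\qquad Z=Z(e_1),\qquad v=S_T^{-1}e_1/\mathrm{se},$$
so that $v_1=\mathrm{se}$ and $Z=\sum_t\langle x_t,v\rangle\varepsilon_t$. All the lower bounds follow from the next lemma, which is proved in Section 5.3.

**Lemma 3.** *Fix $f\in\{f_1,f_2\}$ and $\eta\in(0,10^{-3}]$, and let constants depend on these too. There is a constant $\Gamma\ge1$ such that the following holds under (3) with an integer $M\le D$, $M\asymp D$, and in the setting of Theorem 3 with $M=d-1$. Put*
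$$\Delta=\Gamma R/T,\qquad\omega_0=1/(\Delta\sqrt T).$$
*For every algorithm with regret at most $R$, there are a random $\beta$, a run of the algorithm, i.i.d. variables $W_1,\dots,W_M\sim f$, and a $\sigma$-field $\mathcal O$ containing the data and all internal randomness, with these properties.*

- **(P1)** *$S_T\succeq I$. The joint law of $\beta$ and the run is within total variation $2T^{-2}$ of a mixture over instances of the class considered.*
- **(P2)** *$\beta$ consists of a vector $\vartheta=(\psi,\theta)$ and at most one further coordinate, which is constant and on which $v$ vanishes. Given $\mathcal O$, each $W_i$ is an affine function of $\vartheta$. The posterior density of $\vartheta$ is*
$$\pi(\vartheta)\propto\exp\Big\{-\tfrac12\sum_t(\ell_t-\langle x_t,\beta\rangle)^2+\sum_ig(W_i)-Q(\vartheta)\Big\},$$
*where $Q$ is a nonnegative quadratic form.*
- **(P3)** *Let $\partial$ denote the derivative along $v$ with $\mathcal O$ held fixed. Then $\partial W_i=-\omega k_i$ for $\mathcal O$-measurable $\omega\in[\omega_0,2\omega_0]$ and $k_i\in[-1,1]$.*
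- **(P4)** *$\mathbb E|\partial Q/\omega|\le\eta M$ and $\partial^2Q\le\eta M\omega^2$.*
- **(P5)** *With $\chi_i=\mathbf 1\{W_i>0\}$, we have $\frac1M\sum_i\mathbb E(k_i-\chi_i/2)^2\le\eta^2$.*

Low regret enters only through (P5). In both settings we may assume that $M$ is large, that $M\omega_0^2\le C_0^{-2}$ is small, and that $\omega_0\ge T^{-1/2}$. By (P1), a valid multiplier gives coverage at least $1-\alpha-2T^{-2}$ in this experiment.

Since $\partial Z=-1$, properties (P2) and (P3) give
$$U:=\partial\log\pi=Z-\omega\sum_ik_ig'(W_i)-\partial Q, \tag{4}$$
$$J:=-\partial^2\log\pi=1-\omega^2\sum_ik_i^2g''(W_i)+\partial^2Q. \tag{5}$$

**Part (a): least squares.** Take $f=f_1$, and choose $\eta$ with $31\eta\le(1-\alpha)/2$. Put
$$\kappa=M\omega_0\asymp M\sqrt T/R .$$
The posterior is Gaussian and $Z$ is affine in $\vartheta$. So $Z\mid\mathcal O\sim\mathcal N(b,\sigma^2)$ for some $\mathcal O$-measurable $b$ and $\sigma$.

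*The variance.* Here $J$ is $\mathcal O$-measurable, and $J\le\bar J:=1+8\kappa^2/M\le2$. Integration by parts gives
$$\mathbb E[U\mid\mathcal O]=0,\qquad\mathbb E[U^2\mid\mathcal O]=J,\qquad\mathbb E[ZU\mid\mathcal O]=1 .$$
By Cauchy–Schwarz, $\sigma^2\ge1/\bar J$. The posterior precision dominates the corresponding block of $S_T$, so also $\sigma^2\le1$.

*The mean.* By (4), $b=-\omega MY$, where
$$Y=\frac1M\,\mathbb E\Big[\sum_ik_iW_i-\partial Q/\omega\ \Big|\ \mathcal O\Big].$$
Let $\mu_1=\frac12\mathbb E[\chi_1W_1]=1/\sqrt{8\pi}\in(0.199,0.2)$. Replacing each $k_i$ by $\chi_i/2$ changes $Y$ by at most $\eta$ in $L^1$, by (P5) and Cauchy–Schwarz. With (P4) and the independence of the $W_i$, we get
$$\mathbb E|Y-\mu_1|\le2\eta+M^{-1/2}\le3\eta . \tag{6}$$
By Markov's inequality, $b\le-\kappa/10$ with probability at least $1-31\eta\ge(1+\alpha)/2$.

*Coverage.* Let $F(y,b)=\mathbb P(|N+b|\le y)$, which increases in $y$ and decreases in $|b|$. Put
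$$H(y,b)=\tfrac{1-\alpha}2F(y,0)+\tfrac{1+\alpha}2F(y,b).$$
The coverage with multiplier $p$ is $\mathbb EF(pz/\sigma,b/\sigma)$, which is at most $H(pz\sqrt{\bar J},\kappa/10)$.

**Lemma 4.** *There is $c=c(\alpha)>0$ such that $H(z\sqrt{1+cb^2},b)\le1-\alpha-c\min\{b^2,1\}$ for all $b>0$.*

Since $\kappa^2\ge1/T$, a valid $p$ must satisfy $p^2\bar J>1+c\kappa^2/100$. For large $M$ this yields
$$p^2-1\ge\tfrac12\big(c/100-8/M\big)\kappa^2\gtrsim M^2T/R^2 .$$
This proves the lower bound in Theorem 1 and the first claim of Theorem 3.

*Berry–Esseen error.* We have $\mathbb P(Z\le0)=\mathbb E\,\Phi(\omega MY/\sigma)$, and $\omega M/\sigma\in[\kappa,3\kappa]$. If $\kappa\le1$, then (6) bounds this probability below by $\Phi(\mu_1\kappa)-4\eta\kappa$. If $\kappa>1$, it is at least $(1-31\eta)\Phi(1/10)$. In both cases it exceeds $\frac12+\min\{\kappa,1\}/50$.

The instances constructed under (3) have $S_T\succeq I$ for every action sequence. So (P1) gives the lower bound in Corollary 1.

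**Part (b): arbitrary estimators.** Take $f=f_2$. We show that the posterior is more spread out along $v$ than the likelihood is. The reason is that, by (P5), the direction $v$ mostly moves those $W_i$ that lie where the prior is log-convex.

Let $\mu_2=\frac14\mathbb E[\chi_1g''(W_1)]>0$, and choose $\eta\le\mu_2/(32C_g)$. Write (5) as $J=1-\omega^2MY'$. Since $|k_i^2-\chi_i/4|\le2|k_i-\chi_i/2|$, the argument for (6) gives $\mathbb E|Y'-\mu_2|\le4C_g\eta$. Therefore
$$\mathbb EJ\le1-M\omega_0^2(\mu_2-16C_g\eta)\le1-\tfrac12\mu_2M\omega_0^2 . \tag{7}$$
Moreover, at every $\vartheta$,
$$|J-1|\le8C_gM\omega_0^2\le\tfrac12,\qquad|\partial J|\le8C_gM\omega_0^3 .$$

**Lemma 5.** *Let a density on $\mathbb R$ have negative log-density with second derivative $J\in[\frac12,\frac32]$, where $|J'|\le\epsilon$. Then every interval of length $2y$ has mass at most $2\Phi(y\sqrt{\mathbb EJ})-1+C\epsilon$, with $C$ an absolute constant.*

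Write $\vartheta=\vartheta^\circ+(\psi/\mathrm{se})\,v$, where $\vartheta^\circ$ has first coordinate zero. Condition on $\mathcal O$ and $\vartheta^\circ$. The density of $\psi/\mathrm{se}$ then satisfies the hypotheses of Lemma 5. For any estimator, coverage is the event that $\psi/\mathrm{se}$ lies in an $\mathcal O$-measurable interval of length $2pz$.

The map $j\mapsto\Phi(pz\sqrt j)$ is concave. By Jensen's inequality, a valid $p$ satisfies
$$1-\alpha-2T^{-2}\le2\Phi\big(pz\sqrt{\mathbb EJ}\big)-1+O(M\omega_0^3).$$
Hence $p^2\,\mathbb EJ\ge1-O(M\omega_0^3+T^{-2})$. Because $T^{-1/2}\le\omega_0\le M^{-1/2}$, the error term is at most $\frac14\mu_2M\omega_0^2$ for large $M$ and $T$. With (7),
$$p^2-1\ge\tfrac14\mu_2M\omega_0^2\asymp MT/R^2 .$$
This proves the lower bound in Theorem 2 and the second claim of Theorem 3. ∎

### 5.3 Proof of Lemma 3

Both constructions identify $v$ through the normal equations. Suppose that $S_T$ is invertible and $w_1>0$, and put $r_t=\langle x_t,w\rangle$. Then $S_Tw=\sum_tr_tx_t$ and $w^\top S_Tw=\sum_tr_t^2$. Consequently,
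$$\sum_tr_tx_t\text{ vanishes outside coordinate }1\quad\Longrightarrow\quad v=w\Big/\sqrt{\textstyle\sum_tr_t^2}. \tag{8}$$

#### Part (a): adaptive contexts

*Parameters.* Let $B\ge4$ be a constant chosen below. Set
$$m=d-2,\quad L=\Big\lfloor\frac{\delta\log T}{2\log B}\Big\rfloor,\quad M=mL,\quad n=\Big\lfloor\frac T{4M}\Big\rfloor,$$
$$\lambda_l=\tfrac14B^{l-L},\quad \Lambda_l=\sum_{i\le l}\lambda_i^2,\quad\rho=\lambda_1,\quad\tau=\Delta/\rho .$$
Then $\rho\ge T^{-\delta/2}$. By (3), we also have $d\le T^{1/2-\delta}$, $n\ge T/(8M)$ and $\tau\sqrt d\le\Gamma T^{-\delta/2}$.

Draw $\vartheta=(\psi,\theta)\sim\mathcal N(0,\tau^2I_{m+1})$ and set $\beta=(\psi,\theta,\frac12)$. Independently, draw $W_{lj}\sim f$ for $l\in[L]$ and $j\in[m]$.

*Blocks.* Start from $h_{0j}=0$, and run the blocks $(l,j)$ in lexicographic order. Block $(l,j)$ has four steps.

1. Form the hint $\zeta_{lj}=\theta_j+\psi h_{l-1,j}-\Delta W_{lj}/\lambda_l$.
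2. For $n$ *decision rounds*, offer the two features $\pm\lambda_l(h_{l-1,j},\,e_j,\,-2\zeta_{lj})$. Any further actions copy the sign $+$. The mean losses are $\pm\Delta W_{lj}$. Let $q_{lj}$ be the fraction of these rounds in which the sign $-$ is played.
3. For $n$ *forced rounds*, give every action the feature $(\lambda_lh_{l-1,j}+\rho q_{lj},\,\lambda_le_j,\,0)$.
4. Set $h_{lj}=h_{l-1,j}+\rho q_{lj}\lambda_l/(2\Lambda_l)$.

Note that $0\le h_{lj}\le\sum_i\rho/(2\lambda_i)\le1$. After the last block, put $h=(h_{Lj})_{j\le m}$ and $w=(1,-h,0)/\rho$. Define
$$k_{lj}=\frac{\lambda_l(h_{Lj}-h_{l-1,j})}\rho=\sum_{i\ge l}\frac{\lambda_l\lambda_i}{2\Lambda_i}\,q_{ij}. \tag{9}$$
We have $\lambda_l^2/\Lambda_l\in[1-B^{-2},1]$ and $\lambda_l\lambda_i/\Lambda_i\le B^{l-i}$. It follows that
$$0\le k_{lj}\le1,\qquad|k_{lj}-q_{lj}/2|\le1/B . \tag{10}$$

In block $(l,j)$, the value $r_t=\langle x_t,w\rangle$ equals $\mp k_{lj}$ when the sign $\pm$ is played. It equals $q_{lj}-k_{lj}$ in a forced round. So $|r_t|\le1$, and the $\theta_j$-coordinate of $\sum_tr_tx_t$ over all blocks is
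$$n\sum_l\lambda_l(q_{lj}-2k_{lj})=0 .$$
The last equality follows from (9) by exchanging the sums over $l$ and $i$.

*Closing rounds.* The blocks use at most $T/2$ rounds. Over those rounds, let $E_0=\sum r_t^2\le T/2$ and $F_0=\sum r_tx_{t,d}$. Put $n'=\lceil T/4\rceil$ and $y=\sqrt{(T-E_0)/n'}\in[1,2]$.

For the next $n'$ rounds, force the feature $(\rho y,\,0,\,-F_0/(n'y))$. For all remaining rounds, of which there are at least $T/4-1$, force $(0,0,1)$. Over the whole run, $\sum_tr_t^2=T$, and $\sum_tr_tx_t$ vanishes outside the first coordinate.

*Proof of (P1).* Write any $u\in\mathbb R^d$ as $u=u_1\rho w+u'$ with $u_1'=0$. Then $u'^\top S_Tw=0$. The forced rounds of level $L$ and the final rounds give $u'^\top S_Tu'\ge(n/16)\|u'\|^2$. Thus, for large $T$,
$$u^\top S_Tu\ge\rho^2Tu_1^2+\tfrac n{16}\|u'\|^2\ge2du_1^2+2\|u'\|^2\ge\|u\|^2 .$$
So $S_T\succeq I$ for every action sequence. By (8), $v=w/\sqrt T$. In particular, $\mathrm{se}=1/(\rho\sqrt T)$ is not random.

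Let $\mathcal E$ be the event that all $W_{lj}$ and all coordinates of $\vartheta/\tau$ are at most $T^{\delta/4}$ in absolute value. Then $\mathbb P(\mathcal E^c)\le T^{-2}$. On $\mathcal E$, for every action sequence,
$$\|\vartheta\|\le\tfrac14,\qquad|\zeta_{lj}|\le1,\qquad|F_0|\le T/8,$$
so $\beta$ and all features have norm at most one. For fixed $(\vartheta,W)$, the features are functions of past actions. Each $(\vartheta,W)$ in $\mathcal E$ therefore defines an instance, which proves (P1). On inputs violating (A2), we extend the algorithm and the estimator arbitrarily.

*Proof of (P2)–(P4).* Let $\mathcal O$ be generated by the hints, the data and the internal randomness. Given $\vartheta$ and the past, the hint $\zeta_{lj}$ has density proportional to $f(W_{lj})$, where
$$W_{lj}=\lambda_l(\theta_j+\psi h_{l-1,j}-\zeta_{lj})/\Delta .$$
The features and actions are functions of earlier observations and internal randomness, so they contribute no factor involving $\vartheta$. Bayes' rule gives (P2) with $Q=\|\vartheta\|^2/(2\tau^2)$.

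Differentiating $W_{lj}$ along $v$ and using (9) gives (P3) with $\omega=\omega_0$. Also $\|v\|\le\sqrt d\,\tau\omega$. Hence $\mathbb E|\partial Q/\omega|\le d$ and $\partial^2Q\le d\omega^2$. Since $d\le3M/L$, (P4) holds for large $T$.

*Proof of (P5).* The worse action is played in a fraction $|q_{lj}-\chi_{lj}|$ of the decision rounds of block $(l,j)$. If $|W_{lj}|\ge\Gamma^{-1/2}$, the regret in this block is at least
$$2n\Delta\Gamma^{-1/2}|q_{lj}-\chi_{lj}|\ge\frac{\sqrt\Gamma R}{4M}|q_{lj}-\chi_{lj}| .$$
Regret is nonnegative in every round, and its expectation is at most $R$ for each $(\vartheta,W)$ in $\mathcal E$. Therefore
$$\frac1M\sum_{l,j}\mathbb E|q_{lj}-\chi_{lj}|\le\frac4{\sqrt\Gamma}+\mathbb P\big(|W_{11}|<\Gamma^{-1/2}\big)+T^{-2}.$$
Together with (10), this gives (P5) once $B$ and $\Gamma$ are large in terms of $\eta$ and $f$.

#### Part (b): i.i.d. contexts

Let $M=d-1$ and $\tau=2\Delta M^{-1/4}$. Take $\beta=\vartheta=(\psi,\theta)$, where $\theta_j=2\Delta W_j$ and $\psi\sim\mathcal N(0,\tau^2)$ is independent of $W$. As in part (a), $\|\beta\|\le1$ with probability at least $1-T^{-2}$.

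Condition the context sequence on the event that each of the $3M$ contexts occurs within a factor $1\pm T^{-1/8}$ of its expected count. This event is independent of $\beta$. Since $M\le\sqrt T$, Chernoff's bound shows that it has probability at least $1-T^{-2}$. The conditioning at most doubles the regret.

The rounds with imposed treatment give $S_T\succeq\frac T{16M}I\succeq I$, so (P1) holds. Let $\mathcal O$ be generated by the data and the internal randomness. Then (P2) holds with $Q=\psi^2/(2\tau^2)$.

Let $n_j^\pm\ge T/(8M)$ count the rounds with $x_t=-\frac12(1,\pm e_j)$. Put
$$k_j=\frac{n_j^+-n_j^-}{n_j^++n_j^-},\qquad w=2(1,-k).$$
The $\theta_j$-coordinate of $\sum_tr_tx_t$ is $\frac12[n_j^+(1-k_j)-n_j^-(1+k_j)]=0$. Moreover,
$$\sum_tr_t^2=\sum_j\frac{4n_j^+n_j^-}{n_j^++n_j^-}\in[T/4,\,T].$$
By (8), property (P3) holds with $\omega=1/(\Delta\sqrt{\sum_tr_t^2})$. We have $\partial Q=\omega M^{1/4}\psi/\tau$ and $\partial^2Q=\omega^2M^{1/2}$. This gives (P4) for large $d$.

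For (P5), consider the rounds with index $j$ in which the learner decides. There are at least $T/(4M)$ of them. Let $q_j$ be the fraction in which it treats. Then $k_j=q_j/(1+q_j)+O(T^{-1/8})$, and so
$$|k_j-\chi_j/2|\le|q_j-\chi_j|+O(T^{-1/8}).$$
In these rounds treatment has mean loss $-(\psi/2+\Delta W_j)$. Suppose that $|W_j|\ge\Gamma^{-1/2}$ and $|\psi|\le\Delta\Gamma^{-1/2}$. Then treatment is optimal exactly when $\chi_j=1$, and these rounds contribute regret at least $\frac{\sqrt\Gamma R}{8M}|q_j-\chi_j|$. Hence
$$\frac1M\sum_j\mathbb E|q_j-\chi_j|\le\frac{16}{\sqrt\Gamma}+\mathbb P\big(|W_1|<\Gamma^{-1/2}\big)+\mathbb P\Big(|N|>\frac{M^{1/4}}{2\sqrt\Gamma}\Big)+T^{-2}.$$
Choosing first $\Gamma$ and then $d$ and $T$ large gives (P5). ∎

## 6 Conclusion

For least squares, the choice of algorithm decides whether the factor $\sqrt{d\log T}$ is paid in width or in regret, but it cannot reduce the product. Changing the estimator removes this factor and leaves a relative excess variance of order $(R_0/R)^2$, which no method avoids.

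Three questions remain. The factor $\log T$ in our lower bounds uses contexts that react to past actions, and we do not know whether it is needed for i.i.d. or fixed contexts. We have not determined the dependence on the number of actions. Finally, the lower bounds are proved for Gaussian noise. They apply to any noise class containing it, but they do not settle the problem for a known non-Gaussian law.

## Appendix A. Auxiliary Lemmas

**Proof of Lemma 1.** We use the recursion of Lai and Wei (1982). Put $\iota_t=x_t^\top V_{t-1}^{-1}x_t\le1$. By the Sherman–Morrison formula, the conditional mean of $y_t^\top V_t^{-1}y_t-y_{t-1}^\top V_{t-1}^{-1}y_{t-1}$, given the past and $x_t$, is at most
$$-\frac{(x_t^\top V_{t-1}^{-1}y_{t-1})^2}{1+\iota_t}+\varsigma^2\frac{\iota_t}{1+\iota_t}.$$
Sum over $t$, and use
$$\sum_t\frac{\iota_t}{1+\iota_t}\le\sum_t\log(1+\iota_t)=\log\det V_T\le d\log(1+T/d)\le D .\qquad∎$$

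**Proof of Lemma 2.** We follow Foster and Rakhlin (2020). Let $a^*$ minimize $m$, and let $p_*$ be its probability. Put $e=\widehat m-m$ and $G(a)=\widehat m(a)-\widehat m(\widehat a)$. Then
$$\mathbb E\,m(a)-m(a^*)=\mathbb EG(a)-G(a^*)-\mathbb Ee(a)+e(a^*).$$
The terms satisfy
$$\mathbb EG(a)\le\frac A\gamma,\qquad-\mathbb Ee(a)\le\frac1{2\gamma}+\frac\gamma2\mathbb Ee(a)^2,\qquad e(a^*)\le\frac1{2\gamma p_*}+\frac\gamma2\mathbb Ee(a)^2 .$$
Finally, $1/p_*\le A+\gamma G(a^*)$, also when $a^*=\widehat a$. Adding these bounds proves the claim. ∎

**Proof of Lemma 4.** Choose $b_1\ge4z$ with $\Phi(-b_1/2)\le(1-\alpha)/4$. Put $y=z\sqrt{1+cb^2}$, with $c\le1/(16z^2)$.

If $b\ge b_1$, then $y\le b/2$, and so $H(y,b)\le\frac34(1-\alpha)$.

If $b\le b_1$, then for some $c_1=c_1(\alpha)>0$,
$$\partial_bF(z,b)=-2\Phi'(z)e^{-b^2/2}\sinh(zb)\le-c_1b .$$
Hence $H(z,b)\le1-\alpha-c_1b^2/4$. The function $H$ is $1$-Lipschitz in its first argument, and $y-z\le zcb^2/2$. A small enough $c$ covers both cases. ∎

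**Proof of Lemma 5.** Place the mode at $0$. Let $\bar\pi$ be the density divided by its value at $0$, and put $J_0=J(0)$. Both $\bar\pi(t)$ and $e^{-J_0t^2/2}$ lie between $e^{-3t^2/4}$ and $e^{-t^2/4}$. By Taylor's theorem, their logarithms differ by at most $\epsilon|t|^3/6$. The two functions therefore differ by at most $\epsilon|t|^3e^{-t^2/4}/6$.

After normalization, the density is within total variation $C\epsilon$ of $\mathcal N(0,1/J_0)$. That law gives an interval of length $2y$ mass at most $2\Phi(y\sqrt{J_0})-1$. The two-sided bound on $\bar\pi$ also gives $|J_0-\mathbb EJ|\le\epsilon\,\mathbb E|t|\le C\epsilon$. To finish, note that $j\mapsto\Phi(y\sqrt j)$ is Lipschitz on $[\frac12,\frac32]$, uniformly in $y$. ∎

## Appendix B. Bounded Noise

**Proposition 1.** *Replace (A1) by the assumption that the $\varepsilon_t$ are i.i.d. and centered, with $|\varepsilon_t|\le1$ and variance $\sigma^2>0$. Then Algorithm 1 has regret at most $6s\sqrt AR_0$. For every $u\ne0$ and $\lambda\ge1$,*
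$$\mathrm d_{\mathrm K}\big(Z(u)/\sigma,N\big)\le C_\sigma\big(\sqrt D/s+\lambda^{-1/2}\big)+\mathbb P\big(\lambda_{\min}(S_T)<\lambda\big),$$
*where $Z(u)$ is defined arbitrarily when $S_T$ is singular.*

**Proof.** The regret proof used only that $\widetilde\varepsilon_t$ is centered with variance at most $s^2$.

Given $\mathcal G$, the $\varepsilon_t$ are independent. The law of each is its original law reweighted by a factor whose logarithm is at most $(|\widetilde\varepsilon_t|+1)/(s^2-1)$ in absolute value. Its conditional mean $\nu_t$ and variance $\sigma_t^2$ therefore satisfy
$$|\nu_t|+|\sigma_t^2-\sigma^2|\lesssim(|\widetilde\varepsilon_t|+1)/s^2 .$$
The $\nu_t$ are i.i.d. and centered, with variance $O(s^{-2})$.

Work on the event $\{S_T\succeq\lambda I\}$. There $Z(u)=\sum_tc_t\varepsilon_t$, with $\mathcal G$-measurable weights satisfying $\sum_tc_t^2=1$ and $|c_t|\le\lambda^{-1/2}$.

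By Lemma 1, the conditional mean $\sum_tc_t\nu_t$ has second moment $O(D/s^2)$ on this event. The conditional variance differs from $\sigma^2$ by at most $\max_t|\sigma_t^2-\sigma^2|$, whose expectation is $O(\sqrt{\log T}/s)$. So the conditional variance is at least $\sigma^2/2$, except with probability $O(\sigma^{-2}\sqrt{\log T}/s)$. When it is, the classical Berry–Esseen theorem, applied given $\mathcal G$, has error $O(\sigma^{-3}\lambda^{-1/2})$. Adding these errors proves the bound. ∎
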